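# The cost of inexact Newton steps in Smale's α-theory under the γ-condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear equation; Inexact Newton method; γ-condition; Approximate zero; Lower bound

**Abstract.** Shen and Li extended Smale's α-theory to inexact Newton methods with a quadratic residual control. We study how many Jacobian–vector products this extension can save for operators on Euclidean $\mathbb R^d$, $d\ge2$, that satisfy the γ-condition. We allow every deterministic method which knows the initial Jacobian and uses one function value and $m$ products per step. Some such method has an α-criterion for approximate zeros, with a constant that may depend on $d$, if and only if $d\le D(m)$. Here $D(m)\sim m\log_2m$ is explicit, and restricting to analytic operators saves at most one product. The cost of meeting the residual control with constant $\eta$ jumps at $\eta=\gamma$. For $\eta\le\gamma$, all $d$ products are needed in the worst case. For $\eta>\gamma$ and small enough α, the number needed is the least $m$ with $d\le D(m)$, possibly plus one if $d=D(m)$. Finally, for large $d$, $(1+o(1))d/\log_2d$ products per step give approximate zeros for any fixed α below Smale's constant.

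## 1. Introduction

Let $\Omega$ be an open subset of the Euclidean space $\mathbb R^d$, $d\ge2$, and let $f:\Omega\to\mathbb R^d$ be twice continuously differentiable. An inexact Newton method for $f(x)=0$ starts from a point $x_0$ and computes

$$x_{n+1}=x_n+s_n,\qquad f'(x_n)s_n=-f(x_n)+r_n, \tag{1.1}$$

where the residuals $r_n$ are kept small. Its local convergence theory goes back to [3]. Semi-local criteria can be found, for example, in [1,6,9].

For Newton's method, Smale [15] introduced approximate zeros, that is, initial points from which the convergence is quadratic from the first step on. His criterion involves only the product $\beta\gamma$, where $\beta=\|f'(x_0)^{-1}f(x_0)\|$ and $\gamma$ measures the higher derivatives of an analytic operator. Wang and Han [18] replaced analyticity by the γ-condition; see also [17]. Shen and Li [14] carried the theory over to (1.1) with the control

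$$\|f'(x_0)^{-1}r_n\|\le\eta\,\|f'(x_0)^{-1}f(x_n)\|^2\quad\text{for each }n\ge0. \tag{1.2}$$

As $\eta\to0$, their criterion for an approximate zero tends to the classical one, $\beta\gamma\le\alpha_0:=(13-3\sqrt{17})/4$.

Residuals are admitted in order to save work on the linear equations, and this work is usually counted in products $f'(x_n)v$. An exact step can be made with $d$ products. For a single linear system, $d$ products are also necessary for high accuracy, even if the matrix is perfectly conditioned and the solver is randomized [5]. Successive Newton equations, however, are close to each other. Old Jacobians [4,7] and secant updates [11] have therefore been used as preconditioners, and Brent [2] optimized the reuse of Jacobian approximations. The multivariate secant method, with points in good position, has as its R-order the positive root of $t^{d+1}=t^d+1$ (cf. [10,13]). It thus doubles the number of correct digits in about $d/\log_2d$ evaluations. This suggests the scale of the possible saving. To our knowledge, the least number of products per step compatible with (1.2), or with an α-theory, has not been determined.

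The present paper addresses this question for all deterministic methods that know $f'(x_0)$ and use, at step $n$, the value $f(x_n)$ and $m$ products $f'(x_n)v$. Memory and exact arithmetic are free. Put

$$D(m)=Lm+\min\{m,\;2m+2-2^{L+1}\},\quad L=\lfloor\log_2m\rfloor,\qquad m_*(d)=\min\{m\ge1: d\le D(m)\}. \tag{1.3}$$

The first values of $D$ are $1,4,6,10,14,18,21,26$.

We prove that some such method has a criterion $\beta\gamma\le\alpha$ for approximate zeros, with $\alpha>0$ possibly depending on $d$, if and only if $m\ge m_*(d)$ (Theorem 5.1). For analytic operators at most one product can be saved. The cost of the control (1.2) depends on the ratio $\eta/\gamma$ (Theorem 4.1). If $\eta\le\gamma$, then no method with fewer than $d$ products per step can guarantee (1.2), however small $\beta\gamma$ is. If $\eta>\gamma$ and $\beta\gamma$ is small enough, the least number is $m_*(d)$, except that an ambiguity of one product remains when $d$ is a value of $D$ and $\eta/\gamma$ is not large. Finally, with a different residual control, $(1+o(1))m_*(d)$ products suffice for any fixed $\alpha<\alpha_0$ when $d$ is large (Theorem 5.2).

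The lower bounds use the adversary principle of information-based complexity [12,16]. The method attaining $m_*(d)$ uses a multisecant preconditioner whose directions are kept in general position, as in stabilized secant methods [8]. The method of Theorem 5.2 adapts the reuse of old Jacobians from [4,7].

## 2. Preliminaries

Let $f'(x_0)$ be invertible and $B(x_0,1/\gamma)\subseteq\Omega$. The operator $f$ satisfies the *γ-condition* if

$$\|f'(x_0)^{-1}f''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\quad\text{for each }x\in B(x_0,1/\gamma).$$

We replace $f$ by $F(x)=\gamma f'(x_0)^{-1}f(x_0+x/\gamma)$. Then $x_0=0$, $F'(0)=I$, $\|F(0)\|=\beta\gamma$, and

$$\|F''(x)\|\le 2(1-\|x\|)^{-3}\quad\text{for each }x\in B(0,1). \tag{2.1}$$

Let $\mathcal F_d(\alpha)$ be the class of $C^2$ operators, defined at least on $B(0,1)$, with $F'(0)=I$, $\|F(0)\|\le\alpha$ and (2.1). Let $\mathcal A_d(\alpha)$ consist of those members which equal their Taylor series on $B(0,1)$ and satisfy Smale's bounds $\|F^{(k)}(0)\|\le k!$ for $k\ge2$. These bounds imply (2.1).

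**Definition 2.1.** Let $m\ge1$. An *$m$-product method* starts from $x_0=0$. At step $n\ge0$ it receives $F(x_n)$. It then chooses vectors $v_{n,1},\dots,v_{n,m}$ one after another, receiving $F'(x_n)v_{n,j}$ after each choice. Finally it chooses $x_{n+1}$. Each choice is an arbitrary function of all the answers received so far.

For such a method we write

$$s_n=x_{n+1}-x_n,\qquad r_n=F(x_n)+F'(x_n)s_n,\qquad \phi_n=\|F(x_n)\|.$$

The control (1.2) becomes

$$\|r_n\|\le\theta\phi_n^2\quad\text{for each }n\ge0,\qquad\text{where }\theta=\eta/\gamma. \tag{2.2}$$

The assumption $\eta<1$ of [14] depends on the unit of length and is not imposed here. We say that $x_n\to x^*$ *R-quadratically* if $\limsup\|x_n-x^*\|^{1/2^n}<1$. The symbol $e(x_n)$ stands for any of the three measures

$$\|x_n-x^*\|,\qquad \|s_n\|,\qquad \phi_n. \tag{2.3}$$

The first lemma is contained in [14, Theorem 3.1]. Indeed, the number $q$ of that theorem is continuous in $(\beta,\eta)$, and for $\eta=0$ it is less than $1/2$ when $\beta\gamma<\alpha_0$.

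**Lemma 2.1.** *For each $\alpha<\alpha_0$ there are $\theta>0$ and $q<1/2$, independent of $d$, with the following property. For $F\in\mathcal F_d(\alpha)$, every inexact Newton sequence satisfying (2.2) is well defined and converges to a zero $x^*$. Moreover, $e(x_n)\le q^{2^{n-1}}e(x_{n-1})$ for each $n\ge1$ and each measure (2.3).*

The threshold will come from the sum

$$K(d,m)=\sum_{j=0}^m2^{-J_j},\qquad J_j=\Big\lceil\frac{d-j}{m}\Big\rceil. \tag{2.4}$$

Its meaning is as follows. After $j$ products of step $n$, the last $d$ products reach back to step $n-J_j$. Under quadratic convergence, the Jacobian of that step differs from the current one by about $\phi_n^{2^{-J_j}}$. The product of these $m+1$ errors is $\phi_n^{K(d,m)}$, whereas (2.2) asks for a relative residual of order $\phi_n$.

**Lemma 2.2.** *The function $D$ is strictly increasing, $D(m)\ge m$, and $m_*(d)\sim d/\log_2d$. Moreover:*

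(i) *$K(d,m)\ge1$ if and only if $d\le D(m)$, and $K(d,m)>1$ if $d<D(m)$.*

(ii) *If $d>D(k)$, then $\sum_{j=1}^k2^{-\lceil(d-1-j)/k\rceil}\le1$.*

**Proof.** The first assertions follow directly from (1.3). Write $d=Jm+r$ with $1\le r\le m$. Then $K(d,m)=(2m+2-r)2^{-J-1}$, which decreases strictly with $d$. For $J=L$ it is at least $1$ exactly when $r\le2m+2-2^{L+1}$, and for $J=L+1$ it is less than $1$. This proves (i).

For (ii), let $L=\lfloor\log_2k\rfloor$ and $r=2k-2^{L+1}$, so that $0\le r<k$. The sum is nonincreasing in $d$. At $d=Lk+r+2$ it equals $r2^{-L-1}+(k-r)2^{-L}=1$. Since $D(k)\ge Lk+r+1$, the assertion follows. □

## 3. Lower bounds

Fix an $m$-product method and put $k=m+1$. For $s\in\{2,\infty\}$, let $\mathcal B_s$ be the space of $C^s$ functions $h:\mathbb R^d\to\mathbb R$ with

$$\|h\|_s=\sum_{l=0}^s\frac1{l!}\sup_x\|h^{(l)}(x)\|<\infty .$$

By Leibniz's rule this is a Banach algebra. We use the same norm for vector-valued maps. Note that $\|\sin\ell\|_s\le3$ if $\ell$ is affine with unit gradient.

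Number the queries of a run as linear functionals:

$$\lambda_{nk}(h)=h(x_n),\qquad \lambda_{nk+j}(h)=h'(x_n)v_{n,j}\quad(1\le j\le m).$$

Define

$$\mathcal N_i=\{h\in\mathcal B_s:\ \|h\|_s\le1,\ h(0)=0,\ h'(0)=0,\ \lambda_l(h)=0\text{ for }l<i\}.$$

Each derivative query is preceded by the value query at the same point. Hence the vanishing conditions in $\mathcal N_i$ survive multiplication by any element of $\mathcal B_s$.

We first prove the key lemma.

**Lemma 3.1.** *Let $0<\alpha\le1/2$ and $s\in\{2,\infty\}$. There is an operator $F(x)=x-b+G(x)$ on $\mathbb R^d$ with $\|b\|=\alpha$, $G(0)=0$, $G'(0)=0$ and $\|G\|_s\le1/2$ which has the following property. Let $x^*$ be its unique zero and, for the run of the method on $F$, put*

$$u_i=\sup_{h\in\mathcal N_i}|h(x^*)|,\qquad g_i=\sup_{h\in\mathcal N_i}\|h'(x^*)\|,\qquad \varepsilon_n=\|x_n-x^*\|.$$

*Then $0<u_{i+1}\le u_i\le1$ and, for all $i,n\ge0$,*

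$$u_{i+1}\ge2^{-i-8}u_i\,g_{i+1}, \tag{3.1}$$

$$\varepsilon_n\ge2^{-nk-9}u_{nk}. \tag{3.2}$$

**Proof.** The function $U_i(x)=\sup_{h\in\mathcal N_i}|h(x)|$ is 1-Lipschitz and depends only on the first $i$ queries. We construct operators $F_i$ with zeros $p_i$ such that $\|F_i-F_0\|_s\le1/2$ and $w_i:=U_i(p_i)>0$. Start with $F_0(x)=x-b$ and $p_0=b$. The function $\frac19\sin^2\langle x,b/\alpha\rangle$ shows that $w_0>0$.

Suppose that the first $i$ queries have been answered in agreement with $F_i$. These answers determine $\lambda_i$, and hence $U_{i+1}$. Put $\rho_i=2^{-i-5}w_i$, and let $p_{i+1}$ maximize $U_{i+1}$ on the closed ball $\overline B(p_i,\rho_i)$. Choose $h_i\in\mathcal N_i$ with $h_i(p_i)\ge\frac34w_i$. Then $h_i\ge w_i/2$ on that ball. Set

$$F_{i+1}(x)=F_i(x)-\frac{h_i(x)}{h_i(p_{i+1})}F_i(p_{i+1}),$$

and answer $\lambda_i$ according to $F_{i+1}$. The earlier answers remain valid, and $F_{i+1}(p_{i+1})=0$. Since $\|F_i(p_{i+1})\|\le\frac32\rho_i$, we have $\|F_{i+1}-F_i\|_s\le3\cdot2^{-i-5}$. The sum of these bounds is less than $1/2$.

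Let $x_n$ be the point at which $\lambda_i$ is taken, and let $\ell$ be affine with unit gradient and $\ell(x_n)=0$. Then $\frac13h_i\sin\ell\in\mathcal N_{i+1}$. Indeed, this function vanishes at $x_n$, and if $\lambda_i$ is a derivative query then both of its factors vanish there. Since $|\sin\ell|\ge\rho_i/2$ somewhere on $\overline B(p_i,\rho_i)$, we get

$$w_{i+1}\ge w_i\rho_i/12>0. \tag{3.3}$$

This completes the inductive construction.

The limit $F$ of the $F_i$ agrees with all the answers given. Its zero is unique because $\|F'-I\|\le1/2$. From $w_{i+1}\le U_i(p_{i+1})\le(1+2^{-i-5})w_i$ we obtain $w_l\le2w_i$ for $l\ge i$. Hence $p_i\to x^*$ and

$$\|x^*-p_i\|\le4\rho_i\le w_i/8,\qquad \tfrac78w_i\le u_i\le\tfrac98w_i. \tag{3.4}$$

Let $h\in\mathcal N_{i+1}$, so that $\|h''\|\le2$. Taylor's formula, the choice of $p_{i+1}$ and (3.4) give

$$w_{i+1}\ge\rho_i\|h'(p_i)\|-\rho_i^2\ge\rho_i\|h'(x^*)\|-9\rho_i^2.$$

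By (3.3), $9\rho_i^2\le4w_{i+1}$. Thus $5w_{i+1}\ge\rho_ig_{i+1}$, and (3.1) follows from (3.4). In the same way (3.3) gives

$$u_{i+1}\ge2^{-i-10}u_i^2. \tag{3.5}$$

Finally let $i=nk$. Every $h\in\mathcal N_{i+1}$ vanishes at $x_n$, so $u_{i+1}\le g_{i+1}\varepsilon_n+\varepsilon_n^2$. One of the two terms is at least $u_{i+1}/2$. Then (3.2) follows from (3.1) in the first case and from (3.5) in the second. □

The operator of Lemma 3.1 belongs to $\mathcal F_d(\alpha)$, and to $\mathcal A_d(\alpha)$ if $s=\infty$. It satisfies

$$\|F'(x)-I\|\le\tfrac12\quad\text{and}\quad\|F''(x)\|\le1\quad\text{for each }x\in\mathbb R^d. \tag{3.6}$$

**Theorem 3.1.** *Suppose that $d>D(m)$. For every $m$-product method and every $\alpha>0$ there is $F\in\mathcal F_d(\alpha)$, satisfying (3.6), for which $\{x_n\}$ does not converge R-quadratically to the zero of $F$.*

**Proof.** We may assume $\alpha\le1/2$. Take $F$ from Lemma 3.1 with $s=2$, and suppose that the convergence is R-quadratic. Below, $C$ denotes constants independent of $n$. Fix a smooth function $\chi$ equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge3/4$. Put $\chi_\rho(x)=\chi((x-x^*)/\rho)$. Then $\|\chi_\rho\|_2\le C\rho^{-2}$ for $0<\rho\le1$.

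We first show that the convergence is exactly quadratic. Let $\bar\varepsilon_n=\min_{l\le n}\varepsilon_l$, which lies in $(0,1]$. The function $\chi_{\bar\varepsilon_n}$ vanishes near $x_0,\dots,x_n$, so

$$u_{(n+1)k}\ge\bar\varepsilon_n^2/C. \tag{3.7}$$

Together with (3.2), this gives $\bar\varepsilon_{n+1}\ge2^{-nk}\bar\varepsilon_n^2/C$. The nonnegative numbers $a_n=-2^{-n}\log\bar\varepsilon_n$ therefore satisfy $a_{n+1}\le a_n+C(n+1)2^{-n}$. Hence they have a finite limit $a$, and $a>0$ by our assumption. In particular, for large $n$ we have $\bar\varepsilon_n=\varepsilon_n$ and $\varepsilon_{n+1}<\varepsilon_n/2$.

Put $E_n=\exp(-a2^n)$. Write $y_n\preceq z_n$ if $y_n\le z_n\exp(o(2^n))$, and $y_n\approx z_n$ if this holds in both directions. By (3.2) and (3.7),

$$\varepsilon_n\approx u_{nk}\approx E_n. \tag{3.8}$$

Next we claim that

$$g_{nk+j+1}\succeq E_{n-J_j}\quad\text{for each }0\le j\le m. \tag{3.9}$$

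Write $J=J_j$, which is at least $1$ because $d>m$. Since $(J-1)m+j<d$, there is a unit vector $w$ orthogonal to $v_{n,1},\dots,v_{n,j}$ and to all the vectors $v_{l,i}$ with $n-J<l<n$. For large $n$ and $l=n-J+1,\dots,n$ we construct $h_l\in\mathcal B_2$ such that:

(a) $h_l$ vanishes near $0$ and is annihilated by all queries of the steps before step $l$;

(b) $h_l(x)=\langle w,x-x_l\rangle$ on $B(x^*,\varepsilon_{l-1}/2)$;

(c) $\|h_l\|_2\preceq1/E_{n-J}$.

For $l=n-J+1$ take $h_l(x)=\chi_{\varepsilon_{l-1}}(x)\langle w,x-x_l\rangle$, whose norm is at most $C/\varepsilon_{n-J}$.

Suppose that $h_l$ is given and $l<n$. By (b) and the choice of $w$, it is also annihilated by the queries of step $l$. Hence $|h_l(x^*)|\le\|h_l\|_2\,u_{(l+1)k}$. The number $\tau=\langle w,x_{l+1}-x_l\rangle$ thus satisfies

$$|\tau|\le\|h_l\|_2\,u_{(l+1)k}+\varepsilon_{l+1}\preceq\varepsilon_l^2/E_{n-J},$$

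where we used (3.8) and (c). It follows that $h_{l+1}=h_l-\tau\chi_{\varepsilon_l}$ satisfies (a)–(c). The number of these corrections does not depend on $n$.

At the end, $h_n/\|h_n\|_2\in\mathcal N_{nk+j+1}$ and $\|h_n'(x^*)\|=1$. This proves (3.9).

Multiplying the inequalities (3.1) for $i=nk,\dots,nk+m$, we now obtain

$$E_n^2\approx u_{(n+1)k}\succeq u_{nk}\prod_{j=0}^mE_{n-J_j}\approx E_n^{1+K(d,m)}.$$

Hence $K(d,m)\ge1$, contrary to Lemma 2.2(i). □

Cut-off functions are not available for analytic operators. Doing without them costs one product in the bound.

**Theorem 3.2.** *Suppose that $d>D(m+1)$. There is $p\in(1,2)$ such that, for every $m$-product method and every $\alpha>0$, some $F\in\mathcal A_d(\alpha)$ satisfying (3.6) has $\|x_n-x^*\|\ge\exp(-Cp^n)$ for a constant $C$ and all $n$.*

**Proof.** Assume $\alpha\le1/2$ and take $F$ from Lemma 3.1 with $s=\infty$. For an integer $i$ write $i-d+1=lk+r$ with $0\le r<k$, and put $\pi(i)=lk+\min\{r,1\}$. Then $\pi(i)\le i$ and $\pi(i+k)=\pi(i)+k$. We claim that

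$$u_{i+1}\ge2^{-i-13}u_i\,u_{\pi(i)}\quad\text{for each }i\ge d-1. \tag{3.10}$$

If $r=0$, consider the queries $\lambda_{lk},\dots,\lambda_i$. If $r\ge1$, consider $\lambda_{lk}$ together with $\lambda_{(l+1)k},\dots,\lambda_i$. In both cases there are at most $d$ of them, so they annihilate a nonzero affine function $\ell$. As $\ell(x_l)=0$, this function is not constant, and we normalize its gradient to length one.

Put $u=u_{\pi(i)}$ and choose $\psi\in\mathcal N_{\pi(i)}$ with $\psi(x^*)\ge u/2$. Then $h=\frac13\psi\sin\ell$ belongs to $\mathcal N_{i+1}$. For $r\ge1$ this uses the fact that both factors vanish at $x_l$.

If $|\sin\ell(x^*)|\ge u/4$, then $u_{i+1}\ge|h(x^*)|\ge u^2/24\ge u_iu/24$. Otherwise $|\cos\ell(x^*)|\ge3/4$, so that

$$g_{i+1}\ge\|h'(x^*)\|\ge\tfrac13\big(\tfrac38u-\tfrac14u\big)=u/24,$$

and (3.1) applies. This proves (3.10).

We now find $p\in(1,2)$ and positive numbers $Y_i$, $i\in\mathbb Z$, with

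$$Y_{i+k}=pY_i,\qquad Y_{i+1}>Y_i+Y_{\pi(i)}. \tag{3.11}$$

Put $Y_0=1-\tau$ and $Y_1=1$, and let $I_j=\lceil(d-1-j)/k\rceil$. For $0\le j\le m$ we then have $Y_{\pi(j)}=p^{-I_j}$, except for exactly one index $j_0$, where $Y_{\pi(j_0)}=(1-\tau)p^{-I_{j_0}}$. The remaining values $Y_2,\dots,Y_{k-1}$ can be chosen to satisfy (3.11) provided that

$$\tau>Y_{\pi(0)}\quad\text{and}\quad p(1-\tau)-1>\sum_{j=1}^mY_{\pi(j)}. \tag{3.12}$$

Take first $p=2$ and $\tau=2^{-I_0}$. Since $I_k=I_0-1$, Lemma 2.2(ii) gives $\sum_{j=1}^m2^{-I_j}\le1-2\tau$. So both inequalities in (3.12) hold weakly, and the one containing $j_0$ is strict. Decrease $\tau$ slightly if $j_0=0$, and increase it slightly otherwise. Both inequalities are then strict, and they remain so for some $p<2$.

By (3.10), $y_i=-\log u_i$ satisfies $y_{i+1}\le y_i+y_{\pi(i)}+(i+13)\log2$ for $i\ge d-1$. The gap in the inequality (3.11) grows geometrically with $i$. Induction therefore gives $y_i\le CY_i$ for a sufficiently large $C$. The theorem now follows from (3.2). □

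We turn to the control (2.2) with $\theta\le1$. The next lemma is a local, deterministic form of the known lower bound for linear systems (cf. [5]).

**Lemma 3.2.** *Let $m<d$, $\|A_0-I\|\le1/4$, $0<\delta\le1/4$ and $\zeta\ne0$. Suppose that a deterministic procedure chooses $m$ vectors adaptively, receives their products with a matrix $A$, and returns a vector $s$. Then, for some $A$ with $\|A-A_0\|\le\delta$,*

$$\|As+\zeta\|\ge\tfrac13\Big(\frac{\delta}{3d}\Big)^d\|\zeta\|.$$

**Proof.** Put $\epsilon=\delta/(3d)$. Let $V_j$ be the span of the first $j$ vectors, and let $A_j$ be the matrix in use after $j$ answers. Put $p_j=-A_j^{-1}\zeta$ and $w_j=\operatorname{dist}(p_j,V_j)$. Then $w_0\ge\frac23\|\zeta\|$.

Choose a unit vector $\nu\perp V_j$ with $\langle\nu,p_j\rangle=w_j$. Any $p\in\overline B(p_j,\epsilon w_j)$ becomes the solution if we subtract $(A_jp+\zeta)\nu^T/\langle\nu,p\rangle$ from $A_j$. This correction vanishes on $V_j$ and has norm at most $3\epsilon$.

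When the next vector is announced, $V_{j+1}$ is still a proper subspace. We choose $p_{j+1}$ in the above ball at distance at least $\epsilon w_j$ from $V_{j+1}$, and answer with the corrected matrix. When $s$ is announced, we choose $p_{m+1}$ in the same way at distance at least $\epsilon w_m$ from $s$. At most $d$ corrections are made, so all the matrices lie within $\delta$ of $A_0$. The last one satisfies $\|As+\zeta\|\ge\frac12\|s-p_{m+1}\|\ge\frac13\epsilon^d\|\zeta\|$. □

**Theorem 3.3.** *Let $m<d$, $0<\theta\le1$ and $\alpha>0$. Every $m$-product method violates (2.2) for some $F\in\mathcal F_d(\alpha)$. If $\theta<1$, then $F$ can be taken to be a polynomial operator in $\mathcal A_d(\alpha)$ of degree at most three.*

**Proof.** Suppose that we have a family of operators in the class with two properties. First, its members give the same answers before some step $n$. Second, the pairs $(F(x_n),F'(x_n))$ fill a neighbourhood of a point $(0,A_0)$ with $\|A_0-I\|\le1/4$. Then Lemma 3.2, applied with $F(x_n)=\zeta$ sufficiently small, gives a member of the family with $\|r_n\|>\theta\|\zeta\|^2$. So it suffices to construct such a family.

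Let $F_0(x)=x-b$, where $\beta=\|b\|\le\alpha$ is small and positive. We may assume that the run on $F_0$ satisfies (2.2). In this run $r_0=x_1-b$ and $r_1=x_2-b$. Put $t=\|x_1\|$, so that $|t-\beta|\le\beta^2$.

Suppose first that $\|r_0\|<t^2$. For $\theta<1$ and small $\beta$ this is always the case. For a vector $\zeta$ and a matrix $E$ define

$$F(x)=x-b+\frac{\langle x,x_1\rangle^2}{t^4}\big(\zeta-r_0+E(x-x_1)\big).$$

Then $F(0)=-b$, $F'(0)=I$, and

$$\tfrac12\|F''(0)\|=\|\zeta-r_0-Ex_1\|/t^2,\qquad\tfrac16\|F'''(0)\|\le\|E\|/t^2.$$

Hence $F\in\mathcal A_d(\alpha)$ for all small $\zeta$ and $E$. Moreover, $F(x_1)=\zeta$ and $F'(x_1)=I+2(\zeta-r_0)x_1^T/t^2+E$. This is the required family, with $n=1$ and $\|A_0-I\|\le2t$.

In the remaining case $\theta=1$ and $r_0\ne0$. From $\|r_1\|\le\|r_0\|^2$ we get $(1-\beta^2)\|r_0\|\le\|s_1\|\le2\beta^2$. Fix a compactly supported $C^2$ function $\psi$ on $[0,\infty)$ with $\psi(\tau)=\tau^2$ on $[0,1]$ and $|\psi''|\le2$. The Hessian of $\psi(\|x\|)$ has eigenvalues $\psi''(\|x\|)$ and $\psi'(\|x\|)/\|x\|$, so its norm is at most $2$. Put

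$$\tilde F(x)=x-b-\psi\big(\|x-x_1\|/\|s_1\|\big)\,r_1.$$

For small $\beta$, the last term is supported in $\{\|x\|\ge\beta/2\}$, and

$$\|\tilde F''\|\le2(1-\beta^2)^{-2}<2(1-\beta/2)^{-3}.$$

Thus (2.1) holds with a uniform margin. The values and first derivatives of $\tilde F$ and $F_0$ agree at $0$ and at $x_1$. Also $\tilde F(x_2)=0$ and $\tilde F'(x_2)=I+O(\beta^2)$. Add to $\tilde F$ the map $\zeta+E(x-x_2)$ multiplied by a fixed cut-off function which equals $1$ near $x_2$ and vanishes near $0$ and $x_1$. For small $\zeta$ and $E$ this gives the required family, with $n=2$. □

## 4. Convergence analysis

Throughout this section $1\le m\le d$. When $\theta>1$, the control (2.2) leaves room for a deliberate error larger than anything the curvature of $F$ can cancel. We use this room to keep successive residuals in general position. Put

$$c=\frac{\theta-1}4,\qquad\delta=\frac c{2\theta},\qquad\kappa=d^{d/2}\delta^{-d},\qquad\Lambda=288\sqrt d\,\kappa.$$

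The following $m$-product method keeps a list of triples of vectors $(\rho,v,y)$. Initially the list consists of $(\mathbf e_i,\mathbf e_i,\mathbf e_i)$, $i=1,\dots,d$, where the $\mathbf e_i$ form the standard basis. The *current matrix* is the matrix that maps $v$ to $y$ for each of the last $d$ triples. If $F(0)=0$, the method stays at $0$.

**Algorithm 4.1.** Set $s_0=-F(0)+(1+2c)\phi_0^2\,\mathbf e_1$. For $n\ge1$ put $\rho_0=F(x_n)$ and $\sigma_j=\phi_{\max\{n-J_j,0\}}$, and proceed as follows.

1. For $j=0,\dots,m-1$, let $B_j$ be the current matrix. Choose a unit vector $\nu_j$ orthogonal to $\rho_j$ and to the first entries of the last $d-2$ triples. Compute
$$v_j=B_j^{-1}\rho_j-\Lambda\sigma_j\|\rho_j\|\nu_j,\qquad y_j=F'(x_n)v_j,\qquad\rho_{j+1}=\rho_j-y_j,$$
and append $(\rho_j,v_j,y_j)$ to the list.

2. Let $B_m$ be the current matrix. Choose a unit vector $\nu$ orthogonal to the first entries of the last $d-1$ triples, and set
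$$s_n=-\sum_{j<m}v_j-B_m^{-1}\rho_m+(1+2c)\phi_n^2\,\nu.$$

Call a nonzero vector $\rho$ *well placed* if its distance from the span of the $d-1$ first entries preceding it in the list is at least $\delta\|\rho\|$.

**Lemma 4.1.** *Let $\theta>1$. Suppose that $K(d,m)>1$, or that $K(d,m)=1$ and $c\ge4\Lambda$. Then for all sufficiently small $\alpha>0$ and all $F\in\mathcal F_d(\alpha)$ with $F(0)\ne0$, Algorithm 4.1 is well defined, and the following assertions hold for each $n\ge0$.*

(i) *$\|r_n\|\le\theta\phi_n^2$, $\ \phi_n/2\le\|s_n\|\le2\phi_n$, and $c\phi_n^2\le\phi_{n+1}\le2\theta\phi_n^2$.*

(ii) *Each triple appended in step $n$ has $\rho$ well placed and $\|v-\rho\|\le\|\rho\|/(2\kappa\sqrt d)$. The next first entry, $F(x_{n+1})$, is also well placed.*

**Proof.** We use induction on $n$. The constants in $O(\alpha)$ depend only on $d$ and $\theta$, so the smallness required of $\alpha$ does not depend on $n$ or $F$.

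Let $n\ge1$, assume the assertions for the earlier steps, and write $A=F'(x_n)$. For small $\alpha$ we have $\phi_{l+1}\le\phi_l/2$ for $l<n$, and so $\|x_n-x_l\|\le4\phi_l$. The iterates lie in $\overline B(0,4\alpha)$, where $\|F''\|\le2+O(\alpha)\le3$. Thus

$$\|A-F'(x_l)\|\le12\phi_l\quad(l\le n),\qquad\|A-I\|\le12\alpha. \tag{4.1}$$

Consider stage $j\le m$ of step $n$, and assume (ii) for the triples appended so far. Let $R$ and $V$ be the matrices whose columns are $\rho/\|\rho\|$ and $v/\|\rho\|$ for the last $d$ triples. Then $|\det R|\ge\delta^d$ and $\|R\|\le\sqrt d$, so $\|R^{-1}\|\le\kappa$. Since $\|V-R\|\le1/(2\kappa)$, we get $\|V^{-1}\|\le2\kappa$. In particular $B_j$ is well defined.

Each of these triples has $y=F'(x_l)v$ for some $l\ge\max\{n-J_j,0\}$. By (4.1), the columns of $(B_j-A)V$ have norm at most $24\sigma_j$. Therefore $\|B_j-A\|\le\Lambda\sigma_j/6$. It follows that $B_j=I+O(\alpha)$ and

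$$\|(B_j-A)B_j^{-1}\rho_j\|\le\tfrac13\Lambda\sigma_j\|\rho_j\|. \tag{4.2}$$

For $j<m$ we obtain $\|v_j-\rho_j\|=O(\alpha)\|\rho_j\|$, as required in (ii). With $\mu=\Lambda\sigma_j\|\rho_j\|>0$ we have

$$\rho_{j+1}=(B_j-A)B_j^{-1}\rho_j+\mu A\nu_j.$$

Hence $\|\rho_{j+1}-\mu\nu_j\|\le\mu/2$ by (4.1) and (4.2). Consequently

$$\langle\rho_{j+1},\nu_j\rangle\ge\mu/2,\qquad\|\rho_{j+1}\|\le3\mu/2. \tag{4.3}$$

As $\delta<1/3$, the vector $\rho_{j+1}$ is well placed, and we can pass to the next stage.

At the end of the step,

$$r_n=\xi+(1+2c)\phi_n^2A\nu,\qquad\xi=(B_m-A)B_m^{-1}\rho_m.$$

For $l<n$ we have $(c\phi_l)^2\le c\phi_{l+1}\le1$, and so $c\sigma_j\le(c\phi_n)^{2^{-J_j}}$. By (4.2) and (4.3),

$$\|\xi\|\le(2\Lambda)^{m+1}\phi_n\prod_{j=0}^m\sigma_j\le\Big(\frac{2\Lambda}c\Big)^{m+1}(c\phi_n)^{K(d,m)-1}\,c\phi_n^2\le\frac c2\phi_n^2.$$

The last inequality holds under either hypothesis of the lemma when $\alpha$ is small.

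The rest of the argument also covers $n=0$, with $A=I$, $\xi=0$ and $\nu=\mathbf e_1$, and so starts the induction. We have $\|s_n+F(x_n)\|=O(\alpha)\phi_n$ and

$$\|r_n-(1+2c)\phi_n^2\nu\|\le(c/2+O(\alpha))\phi_n^2.$$

Since $\theta=1+4c$, the first two estimates in (i) follow. Taylor's formula gives $\|F(x_{n+1})-r_n\|\le(1+O(\alpha))\phi_n^2$. Hence

$$\|F(x_{n+1})-(1+2c)\phi_n^2\nu\|\le(1+c)\phi_n^2.$$

Thus $\langle F(x_{n+1}),\nu\rangle\ge c\phi_n^2$ and $\phi_{n+1}\le(2+3c)\phi_n^2\le2\theta\phi_n^2$. This proves the last estimate in (i) and shows that $F(x_{n+1})$ is well placed. □

We can now prove the main theorem on the residual control. Let $M(d,\theta)$ be the least $m\ge1$ for which there exist $\alpha>0$ and an $m$-product method that satisfies (2.2) for every $F\in\mathcal F_d(\alpha)$.

**Theorem 4.1.** *Let $d\ge2$, $\theta=\eta/\gamma>0$ and $m_*=m_*(d)$. There is a number $\theta_0(d)$ such that the following assertions hold.*

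(i) *If $\theta\le1$, then $M(d,\theta)=d$.*

(ii) *If $\theta>1$, and either $d<D(m_*)$ or $\theta\ge\theta_0(d)$, then $M(d,\theta)=m_*$.*

(iii) *In the remaining case, $M(d,\theta)$ is $m_*$ or $m_*+1$.*

**Proof.** Newton's method is a $d$-product method with $r_n=0$. Hence (i) follows from Theorem 3.3.

Suppose that $F$ satisfies (3.6) and that (2.2) holds. If $\theta\phi_n\le1$, then $\|s_n\|\le4\phi_n$ and $\phi_{n+1}\le(\theta+8)\phi_n^2$. So the convergence is R-quadratic whenever $\phi_0<1/(\theta+8)$. Theorem 3.1 therefore gives $M(d,\theta)\ge m_*$ for every $\theta$.

For $\theta\ge2$ we have $\delta\ge1/16$, so $\Lambda$ is bounded in terms of $d$. Hence there is $\theta_0(d)\ge2$ such that $c\ge4\Lambda$ for $\theta\ge\theta_0(d)$. Lemmas 2.2(i) and 4.1 with $m=m_*$ now give (ii). For (iii), apply them with $m=m_*+1$, noting that $m_*+1\le d<D(m_*+1)$ in this case. □

Let $M_a(d,\theta)$ be defined like $M(d,\theta)$, with $\mathcal A_d(\alpha)$ in place of $\mathcal F_d(\alpha)$. The same argument, with Theorems 3.2 and 3.3, gives the following corollary.

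**Corollary 4.1.** *If $0<\theta<1$, then $M_a(d,\theta)=d$. If $\theta>1$, then $m_*(d)-1\le M_a(d,\theta)\le M(d,\theta)$.*

## 5. Applications to approximate zeros

We use the notion of [14,17]. Since our methods are arbitrary, convergence to a zero is made part of the definition.

**Definition 5.1.** The point $x_0$ is an *approximate zero* of $F$ for a given method, in the sense of $e(x_n)$, if $\{x_n\}$ is well defined, converges to a zero $x^*$ of $F$, and satisfies

$$e(x_n)\le\Big(\frac12\Big)^{2^{n-1}}e(x_{n-1})\quad\text{for each }n\ge1. \tag{5.1}$$

**Theorem 5.1.** *For $d\ge2$ and $m\ge1$ the following assertions are equivalent.*

(i) *$d\le D(m)$.*

(ii) *There are $\alpha>0$ and an $m$-product method for which $x_0$ is an approximate zero of every $F\in\mathcal F_d(\alpha)$ in all three senses (2.3).*

(iii) *There are $\alpha>0$ and an $m$-product method for which $x_0$ is an approximate zero of every $F\in\mathcal F_d(\alpha)$ in at least one of these senses.*

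**Proof.** Assume (i), and use Algorithm 4.1 with $m_*(d)$ products and $\theta=\theta_0(d)$. For small $\alpha$, Lemma 4.1 shows that $\{x_n\}$ converges to a zero in $\overline B(0,4\alpha)$ and that $\phi_n\le(2\theta\alpha)^{2^{n-1}}\phi_{n-1}$. Since $F'=I+O(\alpha)$ on that ball, all three measures lie between $\phi_n/2$ and $2\phi_n$. So (5.1) holds once $2\theta\alpha\le1/8$. This proves (ii), which clearly implies (iii).

For an operator satisfying (3.6), being an approximate zero in any of the three senses implies R-quadratic convergence. Hence (iii) implies (i) by Theorem 3.1. □

Theorem 3.2 yields the analytic counterpart.

**Corollary 5.1.** *With $\mathcal A_d(\alpha)$ in place of $\mathcal F_d(\alpha)$, the least $m\ge1$ for which (ii) holds is $m_*(d)$ or $m_*(d)-1$. The same is true for (iii).*

The constant $\alpha$ obtained above depends on $d$. To recover a universal constant we need a variant of Lemma 2.1. Let $\mathbf B=\overline B(0,0.27)$. By (2.1),

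$$\|F'(x)-I\|\le0.9\quad\text{and}\quad\|F''(x)\|\le6\quad\text{for each }x\in\mathbf B. \tag{5.2}$$

In particular, $F$ has at most one zero in $\mathbf B$.

**Lemma 5.1.** *For each $\alpha<\alpha_0$ there is $\omega>0$, independent of $d$, with the following property. If $F\in\mathcal F_d(\alpha)$ and*

$$\|r_n\|\le\omega\,2^{-2^n}\phi_n\quad\text{for each }n\ge0, \tag{5.3}$$

*then the inexact Newton sequence stays in $\mathbf B$, and $x_0$ is an approximate zero in all three senses.*

**Proof.** Take $\theta\le0.01$ and $q<1/2$ from Lemma 2.1. Choose $\omega>0$ such that

$$\omega(1+1200/\theta)\le1/80,\qquad(1+19\omega)q\le1/2.$$

Let $n_1$ be the first index $n$ with $\phi_n<(\omega/\theta)2^{-2^n}$. Before step $n_1$ the control (2.2) holds. So Lemma 2.1 applies to $x_0,\dots,x_{n_1}$ continued by exact Newton steps, or to the whole sequence if there is no such index. Summing the step lengths shows that these points and their limit $x^*$ have norm at most $1.64\,\alpha(1+\theta\alpha)\le0.26$. We may therefore assume $n_1<\infty$.

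Lemma 2.1 gives (5.1) for $1\le n\le n_1$, except for the step length at $n=n_1$. By (5.2) and (5.3), $\|s_{n_1}\|$ is at most $1+19\omega$ times the length of the exact step. The choice of $\omega$ settles this case too.

Now let $n\ge n_1$. We show by induction that $x_n\in\mathbf B$ and $\phi_n\le(\omega/\theta)2^{-2^n}$. While this holds, all three measures lie between $\phi_n/4$ and $20\phi_n$, by (5.2) and (5.3). The steps from $n_1$ on then have total length at most $20\omega/\theta<0.01$, so $x_{n+1}\in\mathbf B$. Moreover,

$$\phi_{n+1}\le\|r_n\|+3\|s_n\|^2\le\omega(1+1200/\theta)\,2^{-2^n}\phi_n\le\tfrac1{80}\,2^{-2^n}\phi_n.$$

This completes the induction and proves (5.1) for $n>n_1$ in all three senses. □

For large $d$ put

$$T=\lfloor\log_2d-3\log_2\log_2d\rfloor,\qquad N=\lceil d/(\log_2d)^2\rceil,$$

so that $N\ge2^T\log_2d$. Divide the $d$ columns into $T$ blocks, numbered modulo $T$, of at most $\lceil d/T\rceil$ columns each.

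**Algorithm 5.1.** Put $B_0=I$ and $s_0=-F(0)$. For $n\ge1$ proceed as follows.

1. Obtain $B_n$ from $B_{n-1}$ by replacing block number $n$ with the corresponding columns of $F'(x_n)$.

2. For $P=I$, and for $P=B_n$ if this matrix is invertible, make $N$ iterations $z\mapsto z-P^{-1}(F(x_n)+F'(x_n)z)$ from $z=0$.

3. Take as $s_n$ the result with the smaller residual.

**Theorem 5.2.** *Algorithm 5.1 uses at most $\lceil d/T\rceil+2N=(1+o(1))m_*(d)$ products per step. For each $\alpha<\alpha_0$ there is $d_0$ such that, if $d\ge d_0$, then $x_0$ is an approximate zero of every $F\in\mathcal F_d(\alpha)$ for this method in all three senses.*

**Proof.** The count follows from Lemma 2.2. It remains to verify (5.3), which we do by induction, starting from $r_0=0$. Suppose that it holds before step $n$. Lemma 5.1, applied to the sequence continued by exact steps, gives $x_l\in\mathbf B$ and $\|x_l-x^*\|\le2^{-2^l}$ for $l\le n$. The iteration with preconditioner $P$ leaves the residual $(I-F'(x_n)P^{-1})^NF(x_n)$.

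If $n\le T+3$, then $2^n\le8N/\log_2d$. Taking $P=I$, we get $\|r_n\|\le0.9^N\phi_n\le\omega2^{-2^n}\phi_n$ for large $d$.

If $n\ge T+4$, put $\epsilon=2^{-2^{n-T}}\le2^{-16}$. The blocks of $B_n$ come from the steps $n-T+1,\dots,n$. Hence, by (5.2),

$$\|B_n-F'(x_n)\|\le6\sum_{l=n-T+1}^n\|x_l-x_n\|\le24\epsilon^2.$$

It follows that $\|B_n^{-1}\|\le20$ and $\|I-F'(x_n)B_n^{-1}\|\le480\epsilon^2\le\epsilon$. Therefore

$$\|r_n\|\le\epsilon^N\phi_n\le2^{-2^n\log_2d}\phi_n\le\frac2d\,2^{-2^n}\phi_n,$$

which gives (5.3) for $d\ge2/\omega$. □

We close with some values of the threshold.

**Example 5.1.** From (2.4),

$$K(2,1)=\tfrac34,\qquad K(3,2)=\tfrac54,\qquad K(4,2)=1,\qquad K(5,2)=\tfrac58.$$

In the plane, therefore, an α-theory for approximate zeros under the γ-condition needs both products of an exact Newton step. Two products per step still suffice in $\mathbb R^3$ and $\mathbb R^4$, but not in $\mathbb R^5$. Table 1 lists values given by Theorem 4.1. Each of these dimensions satisfies $d<D(m_*(d))$, so every entry is exact.

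**Table 1.** Least number of products per step that guarantees (1.2) for sufficiently small $\beta\gamma$.

| $d$ | 2 | 3 | 5 | 9 | 20 | 100 | 1000 | $10^6$ |
|---|---|---|---|---|---|---|---|---|
| $\eta\le\gamma$ | 2 | 3 | 5 | 9 | 20 | 100 | 1000 | $10^6$ |
| $\eta>\gamma$ | 2 | 2 | 3 | 4 | 7 | 22 | 140 | 62679 |
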